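# Coarse Principal Partitions of Integral Submodular Systems

Claude

*Autonomous unpublished manuscript*

This paper asks how coarse the principal partition of an integer-valued submodular system can be made by an integral minimal nonnegative superbase. If the principal structure has $d$ maximal blocks, a single such superbase gives every member of the principal semilattice at least $1/d$ of its largest possible slack, rounded down. The constant is best possible for every principal structure with $d\ge 2$. The proof rests on a lattice-point version of the Minkowski–Radon centroid theorem, which holds for integral base polytopes with no loss in the constant. For Hitchcock-type independent flows with integer data, minimal integral supply augmentations and demand reductions yield the same coarsest partitions, provided that every marginal supply is at least the number of blocks of the principal structure minus one.

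Mathematics Subject Classification: 05B35, 52B20, 90C27

## 1. Introduction

A superbase of a submodular system decomposes the ground set into partially ordered blocks, called its *principal partition*. Fujishige [7] defined a second decomposition, the *principal structure*, which involves no choice of a superbase. Iwata [14] proved that the principal structure is the common refinement of the principal partitions of all minimal nonnegative superbases. In a transportation network these superbases are the minimal augmentations of the supply that meet the demand, and he showed that minimal reductions of the demand lead to the same refinement. The principal structure thus describes how finely a repaired network can decompose.

We consider the opposite question: how coarse can a repair make the decomposition? A coarse decomposition means that few constraints are binding. For real superbases the answer is immediate, since a relative interior point of their polytope makes no inequality tight unless all superbases in the polytope do. When the commodity is indivisible, however, such a point may not be available. This difficulty does not arise in [14], where extreme points suffice. Nor should an efficient exact description be expected. By a theorem of Hörsch–Szigeti [12] on hypergraph orientations, it is NP-hard to decide whether an integral minimal nonnegative superbase can keep a prescribed set in one block (see §4.4).

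Our first theorem shows that the principal structure also controls this question. Call the largest slack that a member of the principal semilattice can have its *width*. For an integer-valued system whose principal structure has $d$ maximal blocks, we find one integral minimal nonnegative superbase that gives every member of width $w$ a slack of at least $\lfloor w/d\rfloor$. In particular, only sets of width less than $d$ remain tight. For $d\ge2$ the number $d$ cannot be lowered, whatever the principal structure is.

The main step is a statement about arbitrary base polytopes. By the theorem of Minkowski and Radon (see [11]), the centroid of an $(n-1)$-dimensional convex body is separated from each supporting hyperplane by at least $1/n$ of the corresponding width. We prove that an integral base polytope on $n$ elements contains a *lattice point* with this property, up to rounding down, for all its $2^n$ defining inequalities at once. Rounding the centroid may change a slack by an amount of order $n$, so that approach only bounds the widths of the tight sets by $O(n^2)$.

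The closest earlier result is Fujishige's criterion [8] for crossing-submodular functions, which is also our main tool. It implies that if every integral base makes a nontrivial inequality tight, then *some* nontrivial set has width less than $n$. General flatness theorems [19] likewise give one thin direction, and Ito [13] has recently identified the lattice width of a base polytope with the least positive width of a set. These results do not provide a lattice point at which *every* tight set is thin. For general lattice polytopes no such point need exist: each lattice point of Reeve's tetrahedron [18] with vertices $0,e_1,e_2,(1,1,N)$ lies on facets of width $N$. Even when interior lattice points exist, the general bound on their asymmetry is doubly exponential in the dimension [17].

Our second theorem concerns Hitchcock-type independent flows with integer data. Let $s$ be the number of blocks of the principal structure. If every source has marginal supply at least $s-1$, the two kinds of integral repair have the same coarsest principal partitions. This can fail when all supplies equal $s-2$.

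Section 2 collects the facts we need. Section 3 proves the lattice-point theorem and the first theorem, and Section 4 treats flows. The Appendix gives a polynomial algorithm that attains the sharp bound on the tight sets, and the bound on the slacks with $4d$ in place of $d$.

## 2. Preliminaries on Submodular Systems

We follow the notation of [14]. The standard facts used here can be found in [9].

### 2.1. Superbases and Principal Partitions

Let $E$ be a nonempty finite set and $\mathcal D$ a sublattice of $2^E$ containing $\emptyset$ and $E$. Let $f:\mathcal D\to\mathbb Z$ be submodular with $f(\emptyset)=0$. We call $(\mathcal D,f)$ an *integral submodular system*. A *base* is a vector $x\in\mathbb R^E$ with $x(E)=f(E)$ and $x(X)\le f(X)$ for $X\in\mathcal D$. If $\mathcal D=2^E$, the bases form a polytope with integral vertices, on which $x(X)$ ranges from $f(E)-f(E-X)$ to $f(X)$.

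A vector $x$ is a *superbase* if the *slack*
$$\varepsilon_x(X)=f(X)-f(E)+x(E-X)$$
is nonnegative for all $X\in\mathcal D$. The sets of slack zero are *tight*, and they form a lattice $\mathcal D(x)$. This lattice determines the principal partition, in which two elements share a block iff no tight set contains exactly one of them. We regard a smaller lattice as a coarser partition.

Put $\alpha=\min\{f(Z)\mid Z\in\mathcal D\}$ and
$$\widehat f(X)=\min\{f(Z)\mid X\subseteq Z\in\mathcal D\}-\alpha\qquad(X\subseteq E).$$
The function $\widehat f$ is monotone and submodular. Its base polytope is the set $\widehat{\mathcal B}$ of minimal nonnegative superbases of $(\mathcal D,f)$ [14, §3]. Hence a nonnegative superbase $x$ is minimal iff $x(E)=f(E)-\alpha$, and
$$\varepsilon_x(X)=f(X)-\alpha-x(X)\qquad(x\in\widehat{\mathcal B}).\tag{1}$$

### 2.2. Principal Structure and Width

For $j\in E$, let $D(f;j)$ be the smallest minimizer of $f$ among the members of $\mathcal D$ containing $j$. Write $i\sqsubseteq j$ if $i\in D(f;j)$. The equivalence classes of this preorder, with their induced order, are the blocks of the *principal structure*.

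Call $X\in\mathcal D$ *closed* if $f(X)\le f(Z)$ whenever $X\subseteq Z\in\mathcal D$. The closed sets form the *principal semilattice* $\mathcal K(f)$. Every closed set $X$ is an ideal of $\sqsubseteq$. Indeed, if $j\in X$ and $D=D(f;j)$, then
$$f(D\cap X)\le f(D)+f(X)-f(D\cup X)\le f(D),$$
so $D\subseteq X$.

**Theorem 2.1** (Iwata [14, Theorem 3.3]). *We have $\mathcal K(f)=\bigcup_{x\in\widehat{\mathcal B}}\mathcal D(x)$.*

A closed set $X$ satisfies $\widehat f(X)=f(X)-\alpha$. We define its *width* by
$$w(X)=\max_{x\in\widehat{\mathcal B}}\varepsilon_x(X)=\widehat f(X)+\widehat f(E-X)-\widehat f(E),\tag{2}$$
and put
$$\mathcal K_m(f)=\{X\in\mathcal K(f)\mid w(X)<m\}.$$
Then $\mathcal K_1(f)=\bigcap_{x\in\widehat{\mathcal B}}\mathcal D(x)$. This lattice equals $\mathcal D(x)$ for every relative interior point $x$ of $\widehat{\mathcal B}$, so it represents the coarsest principal partition over the real members of $\widehat{\mathcal B}$.

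### 2.3. Crossing-submodular Functions

A function $b$ on $2^F$ is *crossing-submodular* if the submodular inequality holds for all $X,Y$ with $X\cap Y\ne\emptyset$ and $X\cup Y\ne F$. The parts of a partition are always nonempty.

**Theorem 2.2** (Fujishige [8]). *Let $b:2^F\to\mathbb Z$ be crossing-submodular with $b(\emptyset)=b(F)=0$. There is $u\in\mathbb Z^F$ with $u(F)=0$ and $u(Y)\le b(Y)$ for all $Y\subseteq F$ iff every partition $\{Z_1,\dots,Z_q\}$ of $F$ satisfies*
$$\sum_{l=1}^q b(Z_l)\ge0\quad\text{and}\quad\sum_{l=1}^q b(F-Z_l)\ge0.$$

## 3. Principal Structure and Coarse Principal Partitions

### 3.1. A Central Integral Base

Let $(2^V,r)$ be an integral submodular system with $|V|=n$, and put
$$\lambda(X)=r(X)+r(V-X)-r(V).$$
Fix an integral base $x$ and write $h=r-x$ for its slack function. Then $\lambda(X)=h(X)+h(V-X)$.

For a nonempty set $F\subseteq V$, define
$$h_F(Y)=\min\{h(W)\mid W\subseteq V,\ W\cap F=Y\}\qquad(Y\subseteq F).$$
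This is the slack function of the reduced game of Davis–Maschler [3]. It is submodular and nonnegative, and it vanishes at $\emptyset$ and $F$. Consequently
$$h_F(Y\cup Y')\le h_F(Y)+h_F(Y'),\qquad h_F(Y\cap Y')\le h_F(Y)+h_F(Y').\tag{3}$$

A set $W$ *splits* $F$ if $\emptyset\ne W\cap F\ne F$. For $|F|\ge2$, let $\mu(F)$ be the least slack of a set that splits $F$. Equivalently, $\mu(F)$ is the minimum of $h_F$ over the nonempty proper subsets of $F$. For a partition $\pi=\{Z_1,\dots,Z_q\}$ of $F$, put
$$c(\pi)=\min\Bigl\{\sum_l h_F(Z_l),\ \sum_l h_F(F-Z_l)\Bigr\}.$$

**Lemma 3.1.** *Let $|F|\ge2$ and let $t$ be a positive integer. At least one of the following holds.*

(a) *There is an integral base at which every set splitting $F$ has slack at least $t$, while every other set has the same slack as at $x$.*

(b) *There is a partition $\pi$ of $F$ into $q\ge2$ parts with $c(\pi)\le qt-1$.*

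**Proof.** Put $b(\emptyset)=b(F)=0$, and $b(Y)=h_F(Y)-t$ for all other $Y\subseteq F$. This function is crossing-submodular. A partition violating the condition of Theorem 2.2 has at least two parts and gives (b). If there is none, take the vector $u$ of that theorem and extend it by zero outside $F$. For a set $W$ splitting $F$,
$$h(W)-u(W)\ge h_F(W\cap F)-u(W\cap F)\ge t.$$
For every other $W$ we have $u(W)=0$. Hence $x+u$ is a base as in (a). ∎

The next lemma compares $h_F$ with the corresponding functions on the parts. The term $-\mu(F)$ is what makes our final constant exact.

**Lemma 3.2.** *For any partition $\pi=\{Z_1,\dots,Z_q\}$ of $F$ with $q\ge2$ and any $Y\subseteq F$,*
$$h_F(Y)\le\sum_l h_{Z_l}(Y\cap Z_l)+c(\pi)-\mu(F).$$

**Proof.** By the definitions, $h_{Z_l}(Y\cap Z_l)$ is the minimum of $h_F(W)$ over the sets $W\subseteq F$ with $W\cap Z_l=Y\cap Z_l$. Let $W_l$ attain this minimum. Note that $c(\pi)\ge\mu(F)$.

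Suppose first that $c(\pi)=\sum_l h_F(Z_l)$. If $W_l\cup Z_l=F$ for every $l$, then $Y=\bigcap_l W_l$. In this case (3) gives $h_F(Y)\le\sum_l h_F(W_l)$, which suffices. Otherwise some $W_l\cup Z_l$ is a nonempty proper subset of $F$, so $\sum_l h_F(W_l\cup Z_l)\ge\mu(F)$. Since $Y=\bigcup_l(W_l\cap Z_l)$, (3) and submodularity give
$$h_F(Y)\le\sum_l\bigl[h_F(W_l)+h_F(Z_l)-h_F(W_l\cup Z_l)\bigr]\le\sum_l h_F(W_l)+c(\pi)-\mu(F).$$

Suppose next that $c(\pi)=\sum_l h_F(F-Z_l)$. If $W_l\subseteq Z_l$ for every $l$, then $Y=\bigcup_l W_l$ and (3) again suffices. Otherwise some $W_l-Z_l$ is a nonempty proper subset of $F$, so $\sum_l h_F(W_l-Z_l)\ge\mu(F)$. Since $Y=\bigcap_l\bigl(W_l\cup(F-Z_l)\bigr)$, we obtain
$$h_F(Y)\le\sum_l\bigl[h_F(W_l)+h_F(F-Z_l)-h_F(W_l-Z_l)\bigr]\le\sum_l h_F(W_l)+c(\pi)-\mu(F).\qquad∎$$

Arrange the $2^n$ slacks of an integral base in nondecreasing order. Call the base *central* if this sequence is lexicographically largest among all integral bases. There are finitely many integral bases, so a central one exists. It is an integral counterpart of Schmeidler's nucleolus [20], which for convex games is known to be described by partitions and their complements [1]. The induction below follows the pattern used to count the edges of a graph without a highly connected subgraph (cf. [2]).

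**Theorem 3.3.** *Every central base of an integral submodular system $(2^V,r)$ on $n$ elements satisfies*
$$r(X)-x(X)\ge\Bigl\lfloor\frac{\lambda(X)}{n}\Bigr\rfloor\qquad\text{for all }X\subseteq V.$$

**Proof.** Let $x$ be central and $|F|\ge2$. Apply Lemma 3.1 with $t=\mu(F)+1$. A base as in (a) would have the same slacks below $\mu(F)$ as $x$, and strictly fewer slacks equal to $\mu(F)$. This contradicts centrality. Hence $F$ has a partition $\pi_F$ into $q\ge2$ parts with
$$c(\pi_F)-\mu(F)\le q(\mu(F)+1)-1-\mu(F)=(q-1)(\mu(F)+1).\tag{4}$$

Fix $X\subseteq V$ and put $k=h(X)+1$. We prove by induction on $|F|$ that
$$h_F(F-X)\le k(|F|-1)\qquad(\emptyset\ne F\subseteq V).\tag{5}$$
If $X$ does not split $F$, the left-hand side is zero. If it does, then $\mu(F)+1\le k$. Writing $\pi_F=\{Z_1,\dots,Z_q\}$, we get from Lemma 3.2, (4) and the induction hypothesis
$$h_F(F-X)\le\sum_l k(|Z_l|-1)+(q-1)k=k(|F|-1).$$
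This proves (5). Taking $F=V$ gives
$$\lambda(X)=h(X)+h(V-X)\le(k-1)+k(n-1)=kn-1,$$
so $\lfloor\lambda(X)/n\rfloor\le k-1=h(X)$. ∎

### 3.2. The Role of the Maximal Blocks

We return to $(\mathcal D,f)$. Theorem 3.3 applied to $\widehat f$ would give the constant $|E|$. The principal structure lets us lower it. Let $R\subseteq E$ consist of one arbitrarily chosen element from each maximal block.

**Lemma 3.4.** *If $X$ is an ideal of $\sqsubseteq$, then $\widehat f(R-X)=\widehat f(E-X)$. In particular, $\widehat f(R)=\widehat f(E)$.*

**Proof.** Let $Z$ minimize $f$ among the members of $\mathcal D$ containing $R-X$. Then $Z$ is closed, and hence is an ideal. For $i\in E-X$, choose $j\in R$ with $i\sqsubseteq j$. Since $X$ is an ideal, $j\notin X$. Thus $j\in Z$, and so $i\in Z$. Therefore $E-X\subseteq Z$ and $\widehat f(E-X)\le\widehat f(R-X)$. The reverse inequality is monotonicity. ∎

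This leads to our first theorem, the counterpart of Theorem 2.1 for coarse partitions.

**Theorem 3.5.** *Let $(\mathcal D,f)$ be an integral submodular system whose principal structure has $d$ maximal blocks, and let $R$ be as above. There is an integral $x\in\widehat{\mathcal B}$, vanishing outside $R$, such that*
$$\varepsilon_x(X)\ge\Bigl\lfloor\frac{w(X)}{d}\Bigr\rfloor\qquad\text{for all }X\in\mathcal K(f).$$
*In particular,*
$$\mathcal K_1(f)\subseteq\mathcal D(x)\subseteq\mathcal K_d(f).$$

**Proof.** Let $r$ be the restriction of $\widehat f$ to $2^R$. Take a central base $x$ of $(2^R,r)$, with $h$ and $\lambda$ as in §3.1, and extend it by zero to $E$. For $Y\subseteq E$ we have $x(Y)\le\widehat f(Y\cap R)\le\widehat f(Y)$. Moreover $x(E)=\widehat f(R)=\widehat f(E)$, so $x\in\widehat{\mathcal B}$.

Let $X$ be closed, and put $\delta=\widehat f(X)-\widehat f(X\cap R)$, a nonnegative integer. By (1), (2) and Lemma 3.4,
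$$\varepsilon_x(X)=\delta+h(X\cap R),\qquad w(X)=\delta+\lambda(X\cap R).\tag{6}$$
Since $|R|=d$, Theorem 3.3 yields
$$\varepsilon_x(X)\ge\delta+\lfloor\lambda(X\cap R)/d\rfloor\ge\lfloor w(X)/d\rfloor.$$
Finally, every member of $\mathcal D(x)$ is closed by Theorem 2.1, and so has width less than $d$. ∎

**Corollary 3.6.** *If no closed set has width strictly between $0$ and $d$, then the coarsest principal partition over $\widehat{\mathcal B}$ is attained by an integral member of $\widehat{\mathcal B}$.* ∎

**Example 3.7.** Take any preorder on $E$ with $d\ge2$ maximal classes, and let $\mathcal D$ be its lattice of ideals. For a positive integer $N$, put $f(X)=N$ for every nonempty $X\in\mathcal D$. Then $\mathcal K(f)=\mathcal D$, and the principal structure is the given preorder. The set $\widehat{\mathcal B}$ consists of all $x\ge0$ with $x(E)=N$.

For a maximal block $F$, the closed set $E-F$ has width $N$ and slack $x(F)$. If $x$ is integral, some maximal block has $x(F)\le\lfloor N/d\rfloor$. Thus the bound of Theorem 3.5 is attained for every such principal structure and every value of the width. With $N=d-1$, no integral $x\in\widehat{\mathcal B}$ satisfies $\mathcal D(x)\subseteq\mathcal K_{d-1}(f)$. The case $\mathcal D=2^E$ shows that Theorem 3.3 is sharp as well. ∎

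## 4. Hitchcock-type Independent Flows

We now compare the two ways of repairing a network studied in [14].

### 4.1. Definitions

Let $G=(S,T;A)$ be a bipartite graph without isolated vertices, with sources $S$ and sinks $T$. Write $\Gamma(X)$ for the set of neighbors of $X$. The supply is a polymatroid rank function $\rho$ on $2^S$, and the demand is a nonnegative supermodular function $\sigma$ on $2^T$ with $\sigma(\emptyset)=0$. Both are integer-valued throughout this section. Put
$$\rho^\sharp(X)=\rho(S)-\rho(S-X),\qquad\sigma^\sharp(Y)=\sigma(T)-\sigma(T-Y).$$
The function $\sigma^\sharp$ is monotone and submodular. We call $\rho^\sharp(\{i\})$ the *marginal supply* of a source $i$. For modular $\rho$ it is the ordinary supply.

A *flow* is a nonnegative function $\varphi$ on $A$. Its totals at the vertices of $S$ and $T$ form the vectors $\partial^+\varphi$ and $\partial^-\varphi$, and $\varphi(X,Y)$ is its total on the arcs from $X$ to $Y$. The submodular system of the network is $(2^S,f)$, where
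$$f(X)=\sigma^\sharp(\Gamma(X))-\rho^\sharp(X).$$
The members of $\widehat{\mathcal B}$ are the minimal augmentations of the supply that make the network feasible. Let $\mathcal B'$ be the set of minimal reductions of the demand that do so. For $y\in\mathcal B'$, let $\mathcal L(y)\subseteq2^S$ be the lattice of the principal partition of the reduced network.

We use the following facts from [14, §4].

**(F1)** For $x\in\widehat{\mathcal B}$ there is a flow $\psi$ such that $\partial^-\psi$ is a base of $\sigma^\sharp$ and $\partial^+\psi(X)\le\rho(X)+x(X)$ for all $X\subseteq S$. If $x$ is integral, $\psi$ may be taken integral, by the integrality of maximum independent flows [6].

**(F2)** The set $\mathcal B'$ is the base polytope of an integral submodular system on $T$. It consists of the vectors $y\ge0$ with $y(T)=f(S)-\alpha$ and $y(Z)\ge\sigma(Z)-\rho(\Gamma(Z))$ for all $Z\subseteq T$.

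**(F3)** For $y\in\mathcal B'$ and $\Gamma(X)\subseteq Y\subseteq T$, the number
$$\beta_y(X,Y)=\sigma^\sharp(Y)-y(Y)-\rho^\sharp(X)-\alpha$$
is nonnegative. Moreover, $X\in\mathcal L(y)$ iff $\beta_y(X,Y)=0$ for some such $Y$ (see the proof of [14, Lemma 4.10]).

**(F4)** We have $\bigcup_{y\in\mathcal B'}\mathcal L(y)=\mathcal K(f)$.

### 4.2. Result

Let $s$ be the number of blocks of the principal structure of $(2^S,f)$, and $d$ the number of maximal ones. It is shown in [14, Lemma 4.10] that each $\mathcal D(x)$ is contained in some $\mathcal L(y)$. That inclusion transfers fine partitions from the supply side to the demand side. To transfer coarse ones we need equality.

**Theorem 4.1.**

(i) *For every integral $y\in\mathcal B'$ there is an integral $x\in\widehat{\mathcal B}$ with $\mathcal D(x)\subseteq\mathcal L(y)$.*

(ii) *Let $x\in\widehat{\mathcal B}$ be integral, and suppose that every source $i$ with $x(i)>0$ has marginal supply at least $s-1$. Then there is an integral $y\in\mathcal B'$ with $\mathcal L(y)=\mathcal D(x)$.*

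*Consequently, if all marginal supplies are at least $s-1$, the families*
$$\{\mathcal D(x)\mid x\in\widehat{\mathcal B}\cap\mathbb Z^S\}\quad\text{and}\quad\{\mathcal L(y)\mid y\in\mathcal B'\cap\mathbb Z^T\}$$
*have the same inclusionwise minimal members.*

The proof is given in §4.3. Since the representatives $R$ in Theorem 3.5 are arbitrary, part (ii) has the following consequence.

**Corollary 4.2.** *If each maximal block contains a source of marginal supply at least $s-1$, then some integral $y\in\mathcal B'$ satisfies $\mathcal K_1(f)\subseteq\mathcal L(y)\subseteq\mathcal K_d(f)$.* ∎

### 4.3. Proof

*Part (i).* Assign each sink to one adjacent source, and let $x(i)$ be the sum of $y$ over the sinks assigned to $i$. Then $x$ is nonnegative and integral, $x(S)=f(S)-\alpha$, and $x(X)\le y(\Gamma(X))$ for every $X\subseteq S$. For $Y\supseteq\Gamma(X)$ it follows that
$$\varepsilon_x(X)=\sigma^\sharp(\Gamma(X))-x(X)-\rho^\sharp(X)-\alpha\ge\beta_y(X,\Gamma(X))\ge0.$$
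Thus $x\in\widehat{\mathcal B}$, and $\mathcal D(x)\subseteq\mathcal L(y)$ by (F3).

*Part (ii).* As in [14], we obtain $y$ by decreasing a flow. Here we keep one unit on certain arcs to prevent new sets from becoming tight.

Take an integral flow $\psi$ as in (F1), and put $b=\partial^-\psi$ and $p=\partial^+\psi-x$. Since $f(S)=\sigma(T)-\rho(S)$, we have
$$p(X)\le\rho(X)\quad(X\subseteq S),\qquad p(S)=\rho(S)+\alpha.\tag{7}$$

We first show that $p(i)\ge s-1$ whenever $x(i)>0$. Let $X_0$ minimize $f$, and put $U=S-X_0$. By (1), $x$ vanishes on $X_0$. Hence
$$p(X_0)\le b(\Gamma(X_0))\le\sigma^\sharp(\Gamma(X_0))=\alpha+\rho(S)-\rho(U),$$
and (7) gives $p(U)\ge\rho(U)$. If $x(i)>0$, then $i\in U$, and
$$p(i)\ge\rho(U)-\rho(U-\{i\})\ge\rho^\sharp(\{i\})\ge s-1.$$

Call $Y\subseteq T$ *saturated* if $b(Y)=\sigma^\sharp(Y)$. The saturated sets form a lattice containing $T$. For each block $F$ of the principal structure, let $Y_F$ be the smallest saturated set containing $\Gamma(F)$.

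For each source $i$ with $x(i)>0$, and each block $F\not\ni i$ with $\psi(\{i\},Y_F)>0$, mark one arc from $i$ to $Y_F$ that carries positive flow. At most $s-1\le p(i)$ arcs are marked at $i$. We can therefore remove $x(i)$ units of flow at each source $i$ while leaving at least one unit on every marked arc. The result is an integral flow $\varphi\le\psi$ with $\partial^+\varphi=p$ and
$$i\notin F,\ \ \psi(\{i\},Y_F)>0\quad\Longrightarrow\quad\varphi(\{i\},Y_F)>0.\tag{8}$$
This also holds when $x(i)=0$, because nothing is removed at such a source.

Put $y=b-\partial^-\varphi$. Then $y$ is nonnegative and integral, and $y(T)=x(S)=f(S)-\alpha$. Since $b$ is a base of $\sigma^\sharp$, we have $b(Z)\ge\sigma(Z)$ for $Z\subseteq T$, and so
$$y(Z)\ge\sigma(Z)-p(\Gamma(Z))\ge\sigma(Z)-\rho(\Gamma(Z)).$$
Thus $y\in\mathcal B'$ by (F2).

It remains to compare the two lattices. For $Y\supseteq\Gamma(X)$, put
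$$\gamma(X,Y)=\sigma^\sharp(Y)-x(X)-\rho^\sharp(X)-\alpha.$$
The minimum of $\gamma(X,Y)$ over such $Y$ is $\varepsilon_x(X)$, because $\sigma^\sharp$ is monotone. All flow leaving $X$ enters $Y$, so
$$b(Y)=p(X)+x(X)+\psi(S-X,Y),\qquad b(Y)-y(Y)=p(X)+\varphi(S-X,Y).$$
Together with (7), these identities give
$$\gamma(X,Y)=[\sigma^\sharp(Y)-b(Y)]+[\rho(S-X)-p(S-X)]+\psi(S-X,Y),$$
$$\beta_y(X,Y)=[\sigma^\sharp(Y)-b(Y)]+[\rho(S-X)-p(S-X)]+\varphi(S-X,Y).$$
Each term on the right is nonnegative. Since $\varphi\le\psi$, we get $\mathcal D(x)\subseteq\mathcal L(y)$.

Conversely, let $X\in\mathcal L(y)$, and choose $Y$ with $\beta_y(X,Y)=0$. Then $Y$ is saturated, $p(S-X)=\rho(S-X)$, and $\varphi(S-X,Y)=0$. By (F4) the set $X$ is closed, so it is a union of blocks. Let $Y^*$ be the union of the sets $Y_F$ over the blocks $F\subseteq X$. Then $Y^*$ is saturated and $\Gamma(X)\subseteq Y^*\subseteq Y$. By (8), $\psi(S-X,Y^*)=0$. Hence $\gamma(X,Y^*)=0$, and $X\in\mathcal D(x)$.

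For the last assertion of the theorem, (ii) shows that the first family is contained in the second. By (i), each member of the second contains a member of the first. Their minimal members therefore coincide. ∎

### 4.4. Discussion

The bound $s-1$ cannot be lowered in either Theorem 4.1 or Corollary 4.2.

**Example 4.3.** Let $N\ge m\ge2$, $S=\{0,1,\dots,m\}$ and $T=\{1',\dots,m'\}$, with arcs $(0,j')$ and $(j,j')$ for $1\le j\le m$. Put $\rho(X)=(m-1)|X|$ and $\sigma(Y)=(N+m-1)|Y|$. Then
$$f(X)=\begin{cases}N|X|&(0\notin X),\\ m(N+m-1)-(m-1)|X|&(0\in X).\end{cases}$$
We have $\alpha=0$ and $f(S)=m(N-1)+1$. The closed sets are $S$ and the proper subsets of $\{1,\dots,m\}$. Thus $s=m+1$, $d=1$, and every supply equals $s-2$.

The augmentation concentrated on the source $0$ has $\mathcal D(x)=\{\emptyset,S\}$. On the other hand, every integral $y\in\mathcal B'$ has total $m(N-1)+1$, so $y(j')\ge N$ for some $j$. Since $\beta_y(\{j\},\{j'\})=N-y(j')$, (F3) shows that $\mathcal L(y)$ contains $\{j\}$. This set has width $N$, which can be arbitrarily large. ∎

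Without any assumption on the supplies, Theorem 3.3 still applies to $\mathcal B'$, with the constant $|T|$. Let $y$ be a central base of $\mathcal B'$, and put $\eta_y(X)=\min_{Y\supseteq\Gamma(X)}\beta_y(X,Y)$. As a function of $z\in\mathcal B'$, each $\beta_z(X,Y)$ is the slack of $Y$ at $z$ plus a nonnegative integer constant. Hence
$$\eta_y(X)\ge\Bigl\lfloor\frac{\max_{z\in\mathcal B'}\eta_z(X)}{|T|}\Bigr\rfloor\qquad(X\subseteq S).$$

Finally, take $\rho=0$ and $\sigma(Y)=|Y|$, and regard the sinks as hyperedges on $S$. Then $f(X)$ counts the hyperedges meeting $X$. An *orientation* chooses a head in each hyperedge, and by Hall's theorem the integral bases of $f$ are exactly the vectors of head counts. The slack of $S-X$ is the number of hyperedges *entering* $X$, that is, having their head in $X$ and some vertex outside $X$. The blocks of the principal partition are the strong components, which explains the hardness result [12] quoted in Section 1. Theorem 3.3 now reads as follows.

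**Corollary 4.4.** *Every hypergraph on $n$ vertices has an orientation in which each vertex set $X$ is entered by at least $\lfloor\lambda(X)/n\rfloor$ hyperedges, where $\lambda(X)$ is the number of hyperedges meeting both $X$ and its complement.* ∎

Parallel copies of the hyperedge $S$ show that the constant is best possible. Nash-Williams' theorem [16] for graphs has the constant $2$, but it bounds in-degrees in terms of local edge-connectivities, whereas Corollary 4.4 compares each cut with its own size. The requirement $\lfloor\lambda/n\rfloor$ need not be crossing-supermodular, so the orientation theorems for such requirements [4] do not apply to it directly.

## 5. Conclusion

For an integral submodular system, the principal structure bears on both extremes of the family of principal partitions. Its blocks give their common refinement [14]. The number $d$ of its maximal blocks gives a sharp threshold: one integral minimal nonnegative superbase avoids all tight sets of width $d$ or more. The same conclusion holds for demand reductions when each maximal block contains a source of marginal supply at least $s-1$. We do not know whether a base satisfying all the inequalities of Theorem 3.3 can be found in polynomial time. The Appendix attains the exact bound for the tight sets and loses a factor of four for the others.

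## Appendix

We assume that $f$ is given by a value oracle and $\mathcal D$ by the preorder whose ideals are its members. Submodular functions can be minimized in polynomial time [10]. Using such minimizations, the bi-truncation algorithm of Frank–Tardos [5], as corrected by Naitoh–Fujishige [15], finds in polynomial time either the vector $u$ or a violating partition in Theorem 2.2. The values of $h_F$ are themselves submodular minima, so an outcome of Lemma 3.1 can be computed in polynomial time.

**Proposition A.1.** *For an integral submodular system whose principal structure has $d$ maximal blocks, one can find an integral $x\in\widehat{\mathcal B}$ with*
$$\mathcal D(x)\subseteq\mathcal K_d(f)\quad\text{and}\quad\varepsilon_x(X)\ge\lfloor w(X)/(4d)\rfloor\quad(X\in\mathcal K(f))$$
*in time polynomial in $|E|$ and the bit length of the values of $f$.*

**Proof.** The principal structure and the values of $\widehat f$ are obtained by submodular minimization. By (6), it suffices to find an integral base of a system $(2^V,r)$ on $n$ elements such that, for every $X\subseteq V$,
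$$h(X)=0\ \Rightarrow\ \lambda(X)<n,\qquad h(X)>0\ \Rightarrow\ \lambda(X)<4n\,h(X).\tag{9}$$

Every slack of every base is at most $M=1+\sum_{i\in V}\lambda(\{i\})$. Start from any integral base, and run one stage for each power of two $t=1,2,4,\dots$ up to $2M$.

Stage $t$ explores subsets recursively, beginning with $F=V$. If $|F|=1$ or $\mu(F)\ge t$, then $F$ is a leaf. Otherwise apply Lemma 3.1. In case (b), explore the parts of the partition. In case (a), replace the base by the new one and restart the exploration from $V$.

An exploration visits fewer than $2n$ sets. To bound the restarts, call two elements equivalent if no set of slack less than $t$ separates them. A replacement creates no new set of slack less than $t$, and it eliminates all such sets that split $F$. At least one is eliminated, since $\mu(F)<t$. Hence the number of equivalence classes decreases, and the stage has at most $n-1$ restarts.

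At the end of the stage, let $X$ be any set with $h(X)<t$. It splits no leaf. Since $qt-1\le(2t-1)(q-1)$ for $q\ge2$, induction up the exploration tree with Lemma 3.2 gives
$$h_F(F-X)\le(2t-1)(|F|-1)$$
at every node $F$. Therefore
$$\lambda(X)\le t-1+(2t-1)(n-1).\tag{10}$$

A replacement in a later stage either leaves a slack unchanged or makes it at least $t$. Thus (10) holds for every set whose final slack is less than $t$. The case $t=1$ is the first implication in (9). For a set with final slack $h(X)>0$, choose the power of two $t$ with $h(X)<t\le2h(X)$. Then (10) gives $\lambda(X)<2tn\le4n\,h(X)$. ∎
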